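# Feasible Network Topologies for Decentralized Learning under Subspace Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, which networks support decentralized multitask learning under a generic subspace constraint. The standard algorithms for this task need a sparse combination matrix whose powers converge to the projector onto the subspace, and their analyses assume that one exists. We associate with every network of $n$ agents an integer $\omega$, its *width*, which can be computed by maximum flows. If the subspace dimension $r$ is at most $\omega/(C\ln n)$, with $C$ an absolute constant, a fixed complex combination matrix exists for almost every subspace and can be found by linear algebra. If $r\ge 6(\omega+1)$, then for almost every subspace no combination rule works, even if it is asymmetric and time-varying. Up to logarithms, it follows that a degree of order $r$ is enough on expanders, while the vertex connectivity that guarantees feasibility is of order $r^2$. To our knowledge, these are the first nearly matching conditions that apply to every topology.

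**Index Terms.** Decentralized learning, multitask learning, subspace constraints, combination matrices, graph rigidity.

## I. Introduction

Many learning systems consist of agents that collect their own data and communicate only with a few neighbors. In *single-task* learning, they must agree on one model. Every connected network allows this, since repeated local averaging converges to the global average [1].

In *multitask* learning, the agents seek different but related models. A general way to express the relation is to require that the stacked models lie in a known subspace of dimension $r$. This covers consensus, overlapping parameters, and models that vary smoothly over space [2]–[5]. Each agent alternates a gradient step with a linear combination of its neighbors' iterates, and the combinations must asymptotically project onto the subspace.

Connectedness no longer guarantees that suitable weights exist. Nassif, Vlaski, and Sayed [3] observe that larger subspaces demand better connected graphs. They proceed by assuming that the weights exist, or that links can be added until they do. How much connectivity is needed, and of what kind, has remained open. We answer this question for generic subspaces, within a factor $O(\ln n)$ in the dimension, on every graph.

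### Related works

*Learning under subspace constraints:* The feasibility problem goes back to [2], and it underlies the algorithms of [3]–[5] and their quantized versions [6]. Weights are usually sought by a convex program over Hermitian matrices, one instance at a time. Graph filters for the same projection are also designed numerically [7]. Counting unknowns against equations suggests that an average degree of order $r$ is needed. We show that this count can be far from sufficient.

*Rigidity theory:* Sparse symmetric matrices with a prescribed kernel are called stress matrices, and their rank characterizes generic global rigidity [8], [9]. Singer and Cucuringu [10] carried this viewpoint to matrix completion. Villányi [11] proved that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$, which is sharp by the examples of [12]. Together with [9], this yields *time-varying* weights for generic real subspaces on $r(r-1)$-connected graphs, for $r\ge2$. It does not yield a fixed matrix, and on expanders it requires a quadratically larger degree than necessary, up to logarithms. Fixed symmetric weights correspond to positive semidefinite stresses, which exist on lateration graphs [13] but can be absent on complete bipartite graphs [14]. Krivelevich, Lew, and Michaeli [15] obtain sufficient conditions for rigidity by partitioning the vertices and collapsing each class to a point. We use this idea.

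*Connectivity under sampling:* Censor-Hillel, Ghaffari, and Kuhn [16] show that random vertex samples of highly connected graphs are connected, by merging components along short paths in successive rounds. We adapt their argument to cuts made of both vertices and edges.

*Eigenvalue assignment:* We also use two classical ideas. Graded diagonal scalings link eigenvalues to leading principal minors [17], and fast rotations can stabilize a linear system [18].

### Contributions of the paper

We introduce the width of a network and prove that it controls feasibility from both sides (Theorem 2). The positive result holds for the most restrictive protocol, which uses one fixed matrix and one exchange per iteration. The negative result holds for arbitrary sequences of matrices.

The positive result is constructive (Algorithm 1). Its matrices are not Hermitian, and this is unavoidable: there are networks of arbitrarily large width on which every Hermitian design fails for an open set of two-dimensional subspaces (Proposition 4).

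*Organization of the paper:* Sec. II recalls the learning problem. Sec. III defines the width and states the main theorem. Sec. IV applies it to common topologies, and Sec. V discusses what remains open. The main proofs are in the appendices.

*A note on notation:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\iota$ is the imaginary unit. We write $(\cdot)^*$ for the conjugate transpose, $\mathcal R(\cdot)$ for the range, and $\rho(\cdot)$ for the spectral radius. The standard bases of $\mathbb F^n$ and $\mathbb F^r$ are $\{e_i\}$ and $\{f_a\}$. "Almost every" refers to Lebesgue measure.

## II. Learning under Subspace Constraints

Let $\mathcal G$ be a connected undirected graph on the agents $\{1,\dots,n\}$. Let $\mathcal N_i$ consist of agent $i$ and its neighbors. Each agent has a scalar parameter $w_i$ and a cost $J_i$; vector parameters are treated in Sec. III-E. Given a full-rank $U\in\mathbb F^{n\times r}$ with $1\le r<n$, the network must solve

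$$
\min_w\ \sum_{i=1}^n J_i(w_i)\qquad\text{s.t.}\quad w\in\mathcal R(U). \tag{1}
$$

We write $u_i^*$ for the $i$-th row of $U$, and $\Pi$ for the orthogonal projector onto $\mathcal R(U)$.

A matrix $A\in\mathbb C^{n\times n}$ is *local* if $A_{ij}=0$ whenever $j\notin\mathcal N_i$. With $J$ denoting the objective in (1), the decentralized strategy replaces $\Pi$ in projected gradient descent by a local matrix:

$$
w^{t+1}=A\big(w^t-\eta_t\nabla J(w^t)\big). \tag{2}
$$

Its convergence theory requires $A^t\to\Pi$, which is equivalent [2], [3] to

$$
AU=U,\qquad U^*A=U^*, \tag{3}
$$

$$
\rho(A-\Pi)<1. \tag{4}
$$

The pair $(\mathcal G,U)$ is *feasible* if some local matrix satisfies (3) and (4). As in [3], the weights may be complex.

## III. Feasibility of Combination Matrices

### A. Problem setup

Call a local matrix *admissible* if it satisfies (3). The admissible matrices are those of the form $I-L$ with $L$ in

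$$
\mathcal L(U)=\{L\ \text{local}:\ LU=0,\ U^*L=0\}.
$$

A *stress* is a Hermitian element of $\mathcal L(U)$ with entries in $\mathbb F$. The stresses form a real vector space $\mathcal S(U)$. For time-varying weights there is a simple algebraic criterion.

**Proposition 1.** *There are admissible matrices with $A_t\cdots A_1\to\Pi$ if and only if the common kernel of $\mathcal L(U)$ equals $\mathcal R(U)$.*

*Proof.* Every admissible matrix fixes the common kernel, which proves necessity. Conversely, $\mathcal L(U)$ is closed under adjoints, so it is spanned by finitely many Hermitian matrices $S_l$ of norm at most one. Each $(I-S_l)(I+S_l)$ is a positive semidefinite contraction, and it preserves the norm only of vectors in $\ker S_l$. The product of these contractions therefore has norm less than one on $\mathcal R(U)^\perp$. Repeat it periodically. ∎

This criterion does not say which topologies satisfy it, nor whether a single matrix is enough. We now address both questions.

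### B. The width of a network

Let $\mathcal H$ be the bipartite graph of the entries of a local matrix. It has a row vertex $i^+$ and a column vertex $i^-$ for each agent, and an edge $i^+j^-$ whenever $j\in\mathcal N_i$. The edges $i^+i^-$ are called *rungs*. Let $N(v)$ be the set of neighbors of a vertex $v$ in $\mathcal H$.

*Definition:* For an integer $k\ge1$, the graph $\mathcal G$ is *$k$-wide* if the following holds. Whenever a set $R$ of vertices and a set $F$ of edges with

$$
k|R|+|F|<k^2 \tag{5}
$$

are deleted from $\mathcal H$, a path remains from $N(v)$ to $N(w)$, for all vertices $v,w$ of $\mathcal H$. Paths of length zero are allowed. The *width* $\omega$ is the largest such $k$.

Every connected graph is $1$-wide, and taking $R=N(v)$ shows that $\omega\le\min_i|\mathcal N_i|$. By the max-flow min-cut theorem, $\mathcal G$ is $k$-wide exactly when $k^2$ units can flow between any two neighborhoods, with capacity $k$ on vertices and $1$ on edges. Thus $\omega$ is computable in polynomial time.

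The capacities reflect the constraints (3). Across a cut, these impose a balance equation on $r\times r$ matrices. An edge contributes one dimension to this equation, and a vertex at most $r$.

### C. Designing the combination matrix

A stress usually has eigenvalues of both signs, so $I-\tau S$ is unstable. Algorithm 1 instead uses one stress to rotate the modes outside $\mathcal R(U)$ at different frequencies, and a second stress to damp them. The second stress need not be semidefinite. It only has to act positively on each eigenvector of the first, and this can be arranged by solving linear equations.

> **Algorithm 1: Combination matrix design**
>
> **Data:** graph $\mathcal G$; basis $U$.
>
> 1. Compute a basis of $\mathcal S(U)$ and draw a standard Gaussian combination $S$ of its elements.
> 2. Compute orthonormal eigenvectors $v_1,\dots,v_{n-r}$ of $S$ on $\mathcal R(U)^\perp$, with eigenvalues $\lambda_j$.
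> 3. Solve the linear equations $v_j^*S'v_j=\lambda_j^2$, $j=1,\dots,n-r$, for $S'\in\mathcal S(U)$.
> 4. Set $A=I-\iota\tau S-\tau^2S'$. Starting from $\tau=1$, halve $\tau$ until (4) holds.

### D. Feasibility analysis

**Theorem 2.** *Let $\mathcal G$ be a connected graph with $n$ agents and width $\omega$, and let $1\le r<n$. The following statements hold for almost every $U\in\mathbb F^{n\times r}$.*

**(a)** `[Feasibility]` *Suppose that*

$$
\omega\ \ge\ 7200\,r\ln n. \tag{6}
$$

*Then, with probability one, Algorithm 1 returns a local matrix satisfying (3) and (4), and the stress $S$ that it draws has kernel $\mathcal R(U)$. Moreover, for every $\delta>0$ there is an admissible $A$ with $\rho(A-\Pi)<\delta$.*

**(b)** `[Infeasibility]` *Suppose that*

$$
r\ \ge\ 6(\omega+1). \tag{7}
$$

*Then there is a nonzero $x\in\mathbb F^n$, orthogonal to $\mathcal R(U)$, such that $Ax=x$ for every admissible $A$.*

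*Proof.* See Appendix B. ∎

Under (6), alternating $I-\tau S$ and $I+\tau S$ with $0<\tau\le1/\|S\|$ also converges to $\Pi$. For real $U$, these two matrices are real and symmetric.

Under (7), learning itself fails. Take $J_i(w_i)=\frac12|w_i-x_i|^2$, so that the solution of (1) is zero. Run (2) from zero with any sequence of admissible matrices, and with step-sizes $\eta_t\in(0,1]$ of infinite sum. The iterates converge to $x$.

### E. Extension to vector parameters

Suppose that agent $i$ holds $m_i$ parameters. Replace it by a clique of $m_i$ vertices, and join the cliques of neighboring agents completely. Block-local matrices are exactly the local matrices of this graph. Theorem 2 therefore covers generic subspaces of $\mathbb F^{m_1+\dots+m_n}$.

A second common model imposes the same constraint on each of $\ell$ coordinates, with basis $U\otimes I_\ell$. Under (6), the matrix $A\otimes I_\ell$ solves this problem. If $U$ is real and $\ell$ is even, a fixed *real* solution is

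$$
\operatorname{Re}A\otimes I_\ell+\operatorname{Im}A\otimes K,
$$

where $K$ is real and $K^2=-I_\ell$. Indeed, this expression is multiplicative in $A$, so its powers converge to $\Pi\otimes I_\ell$.

Under (7), there is no solution for any $\ell$. If $\mathcal A$ is an admissible block matrix, each of the $\ell^2$ scalar slices of $I-\mathcal A$ lies in $\mathcal L(U)$, so $\mathcal A$ fixes $x\otimes y$ for every $y$.

## IV. Consequences for Common Topologies

**Proposition 3.**

*(a) Every $\kappa$-connected graph has $\omega\ge\lfloor\sqrt\kappa\rfloor$.*

*(b) Two cliques of size $m>\kappa$, joined by a matching of $\kappa$ links, form a $\kappa$-connected graph with $\omega\le\sqrt{2\kappa}$.*

*(c) If $\mathcal G$ is $d$-regular and all adjacency eigenvalues but the largest have modulus at most $(1-\gamma)d$, then $\lfloor\gamma d/4\rfloor\le\omega\le d+1$.*

*(d) The complete bipartite graph $K_{m,m}$ has $\lfloor\sqrt m\rfloor\le\omega\le1+\sqrt{2m+1}$.*

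*Proof.* (a) Let $k^2\le\kappa$, and let $R,F$ satisfy (5). Discard each agent that owns a vertex of $R$ or the row end of an edge of $F$. Fewer than $\kappa$ agents are discarded, so the others induce a connected graph. Their copies induce a connected subgraph of $\mathcal H$ that avoids $R$ and $F$ and meets every neighborhood.

(b) Delete the $2\kappa$ edges of $\mathcal H$ that come from the matching. This separates the neighborhoods of unmatched agents in different cliques.

(c) Without its rungs, $\mathcal H$ is $d$-regular with spectral gap at least $\gamma d$. Hence every set $X$ of at most $n$ vertices has at least $\gamma d|X|/2$ outgoing edges in this graph. Suppose that $R,F$ satisfy (5) with $k=\lfloor\gamma d/4\rfloor\ge1$ and separate two neighborhoods. The smaller side has at least $d-k\ge3d/4$ vertices, and so at least $3\gamma d^2/8$ outgoing edges. But it has at most $d|R|+|F|<dk\le\gamma d^2/4$, a contradiction.

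(d) The lower bound follows from (a). Deleting $i^+$, $i^-$, and the $2m$ rungs separates $N(i^+)$ from $N(i^-)$. Hence $\omega^2\le2\omega+2m$. ∎

By (a) and (b), the vertex connectivity that guarantees feasibility lies between $\Omega(r^2)$ and $O(r^2\ln^2n)$. By (c), degree $O(r\ln n)$ is enough on expanders. By (d), a network with degree and connectivity $n/2$ may support only $O(\sqrt n)$ dimensions.

The next observation is the quadric obstruction of [14], in our notation. Together with Proposition 3(d), it shows that Theorem 2(a) would be false for Hermitian $A$.

**Proposition 4.** *Let $\mathcal G$ be bipartite and $2\le r<n$. Suppose that $|U_{i1}|>|U_{i2}|$ on one side and $|U_{i1}|<|U_{i2}|$ on the other. Then no local Hermitian matrix satisfies (3) and (4).*

*Proof.* Otherwise $S=I-A$ is nonzero and positive semidefinite. Let $D$ be diagonal, equal to $1$ on the first side and $-1$ on the second. Since $DS+SD=2D\operatorname{diag}(S)$, we have $U^*D\operatorname{diag}(S)U=0$. Subtracting the second diagonal entry from the first gives
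$$\sum_iS_{ii}\,\big||U_{i1}|^2-|U_{i2}|^2\big|=0.$$
Thus $S$ has zero diagonal, and so $S=0$. ∎

**A note on localization:** A graph on $n\ge d+2$ vertices is generically globally rigid in $\mathbb R^d$ if and only if $\mathcal S([\mathbf 1\ P])$ contains a matrix of rank $n-d-1$ for generic $P\in\mathbb R^{n\times d}$ [8], [9]. Rescaling the rows of $U$ does not change the ranks of its stresses. With $r=d+1$, condition (6) therefore implies that generic positions are determined, up to congruence, by the distances along the links. Condition (7) implies that they are not.

## V. Conclusions and Future Work

On every network, a flow parameter determines within a factor $O(\ln n)$ how large a generic subspace constraint can be enforced by local combinations. Below the threshold one fixed matrix is enough, and above it no sequence of matrices helps.

Several questions remain. We do not know whether the logarithm is necessary. The constant in (6) has not been optimized and makes that condition relevant only to large networks, although Algorithm 1 can be tried on any instance. Our guarantees concern the spectral radius, and do not bound the size of the weights or the length of the transient. For real scalar parameters we obtain a fixed complex matrix or two alternating real ones, and the case of a single real matrix is open. Finally, special subspaces can lie in the exceptional null set and need their own analysis.

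## Appendix A: A Lemma on Random Subgraphs

**Lemma 5.** *Let $\mathcal G$ be $k$-wide with $n\ge2$, and put $p=800\ln n/k$. Suppose that each agent independently joins at most one of three sets $W_+,W_-,W_0$, with probabilities at least $p$, $p$, and $p^2$, respectively. Let $\mathcal T$ be the graph on their union formed by the links whose ends lie in different sets. With probability at least $1-n^{-3}$:*

*(a) every agent has a neighbor in $W_+$ and a neighbor in $W_-$;*

*(b) $\mathcal T$ is connected, and remains so when any one agent of $W_0$ is deleted.*

*Proof.* The hypotheses force $800\ln n\le k\le n$. Hence $n>7000$ and $k\ge8$, and every agent has at least $k-1\ge k/2$ neighbors. Claim (a) fails with probability at most $2ne^{-pk/2}$.

For (b), fix one agent $i_0$, or none, and remove it whenever it joins $W_0$. Let $c$ be the number of components of the resulting graph. We will prove

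$$
\Pr(c\ne1)\le5n^{-4.4}. \tag{8}
$$

A union bound over the $n+1$ choices then gives the lemma.

*Reduction to independent copies.* Form a graph with vertices $i^+,i^-,i^0$ for each agent. Join $i^s$ to $j^{s'}$ when $ij$ is a link and $s\ne s'$. For a vertex set $W$, let $c(W)$ count the components that it induces. Our experiment selects at most one copy of each agent, and $c$ is the value of this function on the selected set.

Adding a vertex changes $c(W)$ by one minus the number of components containing its neighbors. The copies of one agent are pairwise nonadjacent, so adding one of them cannot increase this number for another. Thus, if $W$ contains no copy of $i$ and $B$ is a set of copies of $i$,

$$
c(W\cup B)\ge c(W)+\sum_{v\in B}\big(c(W\cup\{v\})-c(W)\big).
$$

Equality holds when $|B|\le1$. The expectation of the right side over $B$ depends only on the marginal probabilities of the copies. Treating one agent at a time, we conclude that $\mathbb Ec$ can only increase if all copies are selected independently with the same marginals.

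*Sampling in rounds.* Generate the independent sample as a union of independent layers:

- A base layer selects each signed copy $i^\pm$ with probability $p/2$.
- Each of $T=\lfloor pk/2\rfloor$ rounds selects each signed copy with probability $1/k$, and each $i^0$ with $i\ne i_0$ with probability $1/k^2$.
- A final layer raises the marginals to their required values.

The final layer exists because $p/2+T/k\le p$ and $T/k^2\le p^2$.

Except with probability $2ne^{-pk/4}=2n^{-199}$, every vertex has a neighbor in the base layer. Assume this. Then every component at a later stage contains a base vertex, and adding vertices never increases the number of components.

*One round.* Let the current sample $W$ be disconnected, and fix a component $K$. We claim that the next round joins $K$ to another component with probability at least $1/37$.

Let $X$ be the set of signed copies adjacent to a signed copy in $K$. Define $Y$ in the same way from $W\setminus K$. Together they cover the vertices of $\mathcal H$. Put $R_0=X\cap Y$. Among the edges of $\mathcal H$ between $X\setminus Y$ and $Y\setminus X$, let $F_0$ be the rungs and $E_1$ the others.

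The component $K$ is joined to another one if the round selects a vertex of $R_0$, or a copy $i^0$ with $i^+i^-\in F_0$, or both ends of an edge of $E_1$. If $|R_0|\ge k/4$, the first event has probability at least $1-e^{-1/4}$. If $|F_0|\ge k^2/4$, at least $k^2/8$ of these rungs belong to agents other than $i_0$, so the second event has probability at least $1-e^{-1/8}$.

In the remaining case, take a maximal $F_1\subseteq E_1$ of maximum degree at most $k$. Let $R_1$ be its vertices of degree $k$. Then $k|R_1|\le2|F_1|$, and $R_1$ meets every edge of $E_1\setminus F_1$.

Pick signed copies $v\in K$ and $w\in W\setminus K$, and let $\bar v,\bar w$ be the other ends of their rungs. Deleting the vertices $R_0\cup R_1\cup\{\bar v,\bar w\}$ and the edges $F_0\cup F_1$ separates $N(v)$ from $N(w)$. Since $\mathcal G$ is $k$-wide,

$$
k^2\le k^2/2+2k+3|F_1|,
$$

and so $|F_1|\ge k^2/12$.

Let $Z$ count the edges of $F_1$ with both ends selected in this round, and put $\mu=\mathbb EZ=|F_1|/k^2$. Each edge meets at most $2k$ others, so $\mathbb EZ^2\le\mu^2+3\mu$. Therefore $\Pr(Z>0)\ge\mu/(\mu+3)\ge1/37$, as claimed.

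*Conclusion.* The number of components falls by at least half the number of components that are joined to another. Each round thus multiplies the expectation of $c-1$ by at most $1-1/74$. Since $c\le3n$ always,

$$
\mathbb Ec-1\le6n^{-198}+3ne^{-T/74}\le4n^{-4.4}.
$$

By the reduction, this bound also holds in the original experiment, where $\Pr(c=0)\le e^{-pn}\le n^{-800}$. Finally, $\Pr(c\ne1)\le\mathbb Ec-1+2\Pr(c=0)$, which gives (8). ∎

## Appendix B: Proof of Theorem 2

**Point (a):** Put $q=n-r$. Let $\sigma_t(S)$ be the sum of the principal $t\times t$ minors of $S$, and let $\sigma=(\sigma_1,\dots,\sigma_q)$. For $S\in\mathcal L(U)$, these are the elementary symmetric functions of the eigenvalues of $S$ on $\mathcal R(U)^\perp$. We construct one basis for which the differential of $\sigma$ on $\mathcal S(U)$ is onto at some point, and then transfer this property to almost every basis.

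*Step 1: A special basis.* Let $\Xi=\{1\}$ if $\mathbb F=\mathbb R$, and $\Xi=\{1,\iota\}$ if $\mathbb F=\mathbb C$. Assign each agent independently to one of the following classes:

- a *plain* class $V_a$, $1\le a\le r$, each with probability $1/(3r)$, where $u_i=f_a$;
- a *mixed* class $V_{ab}^\zeta$, with $a<b$ and $\zeta\in\Xi$, each with probability $1/(3r^2)$, where $u_i=f_a+\zeta f_b$;
- the *null* class $V_0$, with the remaining probability of at least $1/3$, where $u_i=0$.

With $k=\omega$, condition (6) gives $p\le1/(9r)$. We may therefore apply Lemma 5 to every triple $(V_a,V_b,V_{ab}^\zeta)$. We may also apply it to each of $V_0,\dots,V_r$, after splitting that class uniformly at random into three parts. There are at most $r^2+1\le n^2$ applications, so some assignment has all of the following properties.

- **(P1)** Every agent has a neighbor in each of $V_0,V_1,\dots,V_r$.
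- **(P2)** Every plain class induces a connected graph.
- **(P3)** The links between different members of each triple $(V_a,V_b,V_{ab}^\zeta)$ form a connected graph on their union, also after deleting any one mixed agent.

Fix such an assignment and call the resulting full-rank matrix $U_0$.

*Step 2: The stress equations have maximal rank.* Consider the real-linear map $\Phi_U(S)=SU$ on local Hermitian matrices over $\mathbb F$. Its kernel is $\mathcal S(U)$. A matrix with rows $x_i^*$ is orthogonal to its range, for the real trace inner product, exactly when

$$
u_i^*x_j+x_i^*u_j=0\qquad(j\in\mathcal N_i). \tag{9}
$$

This system always has the *trivial* solutions $x_i=\Omega u_i$ with $\Omega^*=-\Omega$. Their dimension is the same for all full-rank $U$.

Let $V'$ be any set containing all plain agents and all but at most one mixed agent. At $U_0$, impose (9) only for $i=j\in V'$ and for the links within $V'$ that have a plain end. We claim that every solution $(x_i)_{i\in V'}$ is trivial.

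Write $x_i[a]$ for the $a$-th coordinate. For $i\in V_a$, the diagonal equation gives $\operatorname{Re}x_i[a]=0$. A link $ij$ inside $V_a$ then gives $x_i[a]=x_j[a]$. By (P2), this coordinate is constant on $V_a$.

For $a<b$, set $\phi_i=x_i[b]$ on $V_a$ and $\phi_j=-\overline{x_j[a]}$ on $V_b$. A link between the two classes gives $\phi_i=\phi_j$. Next, let $m\in V_{ab}^\zeta\cap V'$, with any neighbors $i\in V_a$ and $j\in V_b$. Equation (9) gives

$$
x_m[a]=-\overline{x_i[a]}-\zeta\overline{\phi_i},\qquad x_m[b]=\phi_j-\zeta\overline{x_j[b]}.
$$

The diagonal equation at $m$ is $\operatorname{Re}(x_m[a]+\bar\zeta x_m[b])=0$, which becomes $\operatorname{Re}(\bar\zeta\phi_i)=\operatorname{Re}(\bar\zeta\phi_j)$.

By (P1) and (P3), $\operatorname{Re}(\bar\zeta\phi)$ is constant on $V_a\cup V_b$ for each $\zeta\in\Xi$. Hence $\phi$ is constant. It follows that $x_i=\Omega u_i$ on all plain agents, for one skew-Hermitian $\Omega$. Any other $l\in V'$ has a neighbor in every $V_a$, so (9) gives $x_l[a]=-f_a^*\Omega^*u_l=(\Omega u_l)[a]$. This proves the claim.

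Taking $V'$ to be all agents shows that $\Phi_{U_0}$ has the largest rank attained by any full-rank $U$.

*Step 3: A base stress.* Fix $m\in V_{ab}^\zeta$, with neighbors $i\in V_a$ and $j\in V_b$, and put $g=e_m-e_i-\zeta e_j$. Then $gg^*U_0=0$. The matrix $gg^*$ is local except possibly at the entries $(i,j)$ and $(j,i)$. Let $N$ be its part on these two entries.

Apply Step 2 with $V'$ consisting of the plain agents and the mixed agents other than $m$. By orthogonality, the restricted map $S\mapsto SU_0$ attains every matrix $B$ with rows supported on $V'$ for which $U_0^*B$ is Hermitian. In particular, $NU_0=N'U_0$ for some Hermitian $N'$ supported on the diagonal of $V'$ and on its links with a plain end.

Thus $gg^*-N+N'$ is a stress with entry $1$ at $(m,m)$. A generic real combination of these stresses, over all mixed agents, is a stress $S_0$ with two properties. Its rows at null agents vanish, and its block on the mixed agents is diagonal with nonzero entries $d_m$. If there are no mixed agents, take $S_0=0$.

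*Step 4: Independent leading minors.* Choose a rooted spanning tree in each plain class. Number the null agents first, then the mixed agents, and then the plain agents, with children before parents and the $r$ roots last. For each $t\le q$, define a stress $E_t$ as follows.

- If $t$ is null, let $E_t=e_te_t^*$.
- If $t\in V_{ab}^\zeta$, choose a null neighbor $\nu(t)$, and neighbors $i\in V_a$, $j\in V_b$ of $\nu(t)$. With $g=e_t-e_i-\zeta e_j$, let $E_t=ge_{\nu(t)}^*+e_{\nu(t)}g^*$.
- If $t$ is plain with parent $j$, let $E_t=(e_t-e_j)(e_t-e_j)^*$.

For $\theta\in\mathbb R^q$, let $S(\theta)=S_0+\sum_t\theta_tE_t$. Let $\Delta_t$ be its leading principal minor of order $t$, with $\Delta_0=1$. The leading block of $E_t$ of order $t-1$ vanishes, so $\Delta_t$ depends only on $\theta_1,\dots,\theta_t$.

If $t$ is null or plain, then $\partial\Delta_t/\partial\theta_t=\Delta_{t-1}$. If $t$ is mixed, a Schur complement gives

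$$
\Delta_t=\prod_{m\le t}d_m\ \prod_{z\in V_0}\Big(\theta_z-\sum_{m\le t:\ \nu(m)=z}\frac{\theta_m^2}{d_m}\Big),
$$

where $m$ ranges over mixed agents. By induction, every $\partial\Delta_t/\partial\theta_t$ is a nonzero polynomial. The Jacobian of $(\Delta_1,\dots,\Delta_q)$ is triangular, so it is nonsingular at some real $\theta$.

*Step 5: Transfer to almost every basis.* Let $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$ and $U_1=D^{-1}U_0$. The map $S\mapsto DSD$ is a bijection from $\mathcal S(U_0)$ to $\mathcal S(U_1)$, so $\Phi_{U_1}$ also has maximal rank. As polynomials in $\theta$,

$$
\epsilon^{-t(t+1)}\,\sigma_t\big(DS(\theta)D\big)\longrightarrow\Delta_t\qquad(\epsilon\to0).
$$

For small $\epsilon>0$, the differential of $\sigma:\mathcal S(U_1)\to\mathbb R^q$ is therefore onto at some point.

Choose a nonzero minor of $\Phi_{U_1}$ of the largest order. For almost every $U$, this minor is nonzero and $U$ has full rank. Since the rank of $\Phi_U$ cannot be larger, Cramer's rule gives a basis $S_1(U),\dots,S_h(U)$ of $\mathcal S(U)$ on this set. After clearing denominators, its entries are polynomials in the real coordinates of $U$.

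Some $q\times q$ minor of the Jacobian of

$$
\alpha\longmapsto\sigma\Big(\sum_l\alpha_lS_l(U)\Big) \tag{10}
$$

is a polynomial in $(U,\alpha)$ that does not vanish identically at $U=U_1$. Hence, for almost every $U$, the differential of $\sigma$ is onto at almost every $S\in\mathcal S(U)$.

*Step 6: The combination matrix.* Fix such a $U$. The image of $\sigma$ contains an open set. Therefore $\sigma_q$ and the discriminant of the characteristic polynomial on $\mathcal R(U)^\perp$ are nonzero polynomials on $\mathcal S(U)$. With probability one, the eigenvalues $\lambda_j$ in Algorithm 1 are thus nonzero and distinct, and $\ker S=\mathcal R(U)$.

Distinct roots are smooth local coordinates for the coefficients of a monic polynomial. The derivative of $\lambda_j$ in the direction $S'$ is $v_j^*S'v_j$. Hence $S'\mapsto(v_j^*S'v_j)_j$ maps $\mathcal S(U)$ onto $\mathbb R^q$, and line 3 has a solution.

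The matrix $A=I-\iota\tau(S-\iota\tau S')$ is admissible. By perturbation of simple eigenvalues, its eigenvalues on $\mathcal R(U)^\perp$ are

$$
1-\iota\tau\lambda_j-\tau^2\lambda_j^2+O(\tau^3).
$$

Their squared moduli are $1-\tau^2\lambda_j^2+O(\tau^3)$, so (4) holds for all small $\tau>0$.

Finally, allow $\alpha\in\mathbb C^h$ in (10). A complex polynomial map whose differential is onto at some point has an image containing a nonempty Zariski-open set, by Chevalley's theorem [19]. Such an image is dense. We can thus choose $L=\sum_l\alpha_lS_l(U)\in\mathcal L(U)$ whose characteristic polynomial on $\mathcal R(U)^\perp$ is arbitrarily close to $(z-1)^q$. By continuity of roots, a close enough choice gives $\rho(I-L-\Pi)<\delta$. This proves (a).

**Point (b):** We may assume that every $r$ rows of $U$ are linearly independent. It suffices to find $x\notin\mathcal R(U)$ annihilated by all $L\in\mathcal L(U)$, since we can then replace it by $x-\Pi x$. If $U$ is real, the real and imaginary parts of $L$ also lie in $\mathcal L(U)$. We therefore consider only $L$ with entries in $\mathbb F$, and take all dimensions over $\mathbb F$.

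If $|\mathcal N_i|\le r$ for some $i$, then $U^*Le_i=0$ forces $Le_i=0$. A nonzero vector of $\mathcal R(U)$ has at most $r-1$ zero entries, so $x=e_i$ works. Assume from now on that all degrees in $\mathcal H$ exceed $r$.

*Step 1: A cut of small dimension.* Put $k=\omega+1$, so that $r\ge6k$. There are $R,F$ satisfying (5) that separate some $N(v)$ from some $N(w)$. After deleting them, let $X$ be the set reachable from $N(v)$, and let $Y$ be the remaining vertices.

Each of $X$ and $Y$ contains at least $r-2k$ column vertices. Indeed, $X$ contains more than $r-k$ vertices of $N(v)$. If these are row vertices, one of them meets fewer than $k$ edges of $F$, and so has more than $r-2k$ neighbors in $X$. The same argument applies to $Y$.

Let $\mathcal M$ be the space of matrices supported on the entries $(i,j)$ for which $i^+j^-$ is an edge with exactly one end in $X$. Define on $\mathcal M$

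$$
\Psi_U(M)=U^*MU=\sum_{i,j}M_{ij}u_iu_j^*,
$$

and let $\mathcal W$ be its range. Each of these edges lies in $F$ or has an end in $R$. The edges at one vertex contribute at most $r$ dimensions, so

$$
\dim\mathcal W\le r|R|+|F|<rk. \tag{11}
$$

*Step 2: Differentiating the cut equation.* For almost every $U$, the rank of $\Psi_U$ is maximal. Then, for every $M\in\ker\Psi_U$ and every $Z\in\mathbb F^{n\times r}$,

$$
Z^*MU+U^*MZ\in\mathcal W. \tag{12}
$$

This is a constant-rank argument of the kind used in [8]. Choose $M_1,\dots,M_s$ whose images form a basis of $\mathcal W$. For real $t\ne0$, the $s$ matrices $\Psi_{U+tZ}(M_l)$ together with $\Psi_{U+tZ}(M)/t$ are linearly dependent. Letting $t\to0$ gives (12).

Let $D_+$ and $D_-$ be the diagonal indicator matrices of $\{i:i^+\in X\}$ and $\{i:i^-\in X\}$. For $L\in\mathcal L(U)$, put $M=LD_--D_+L$. Then

$$
M\in\mathcal M,\qquad U^*MU=0,\qquad MU=LD_-U.
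$$

Let $y^*$ be the $i$-th row of $MU$, and let $y'=U^*Me_i$. Taking $Z=e_iz^*$ in (12) gives

$$
zy^*+y'z^*\in\mathcal W\qquad\text{for all }z\in\mathbb F^r. \tag{13}
$$

Let $\mathcal P$ be the span of the vectors $y$, over all $i$ and all $L$. We claim that $\dim\mathcal P<2k$. Otherwise, choose independent vectors $y_1,\dots,y_{2k}$ among them, with partners $y_l'$. Let $Q$ be the orthogonal projector onto the complement of the span of the partners. By (13), $Q\mathcal W$ contains all the matrices $Qzy_l^*$. Hence

$$
\dim\mathcal W\ge2k(r-2k)\ge rk,
$$

which contradicts (11).

*Step 3: The fixed vector.* Every $\beta\in\mathcal P^\perp$ satisfies $LD_-U\beta=0$ for all $L$, and $\dim\mathcal P^\perp>r-2k\ge4k$.

Suppose that $D_-U\beta=U\alpha$ for some $\alpha$. Then $\alpha$ is orthogonal to every $u_j$ with $j^-\in Y$, and $\beta-\alpha$ is orthogonal to every $u_j$ with $j^-\in X$. By Step 1, each of these conditions defines a subspace of dimension at most $2k$. Such vectors $\beta$ therefore lie in a subspace of dimension at most $4k$.

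Choose $\beta\in\mathcal P^\perp$ outside this subspace. Then $x=D_-U\beta$ lies outside $\mathcal R(U)$ and is annihilated by every $L\in\mathcal L(U)$. This proves (b). ∎
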